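# Sparse Superposition Codes with a Fixed Dictionary Distribution are Capacity-Achieving If and Only If the Decoder Memory Reaches Its Entropy

Claude

*Autonomous unpublished manuscript*

**Summary.** Sparse superposition codes achieve the capacity of the additive white Gaussian noise channel with Gaussian, Bernoulli and binomial dictionaries (Joseph and Barron in 2012; Takeishi et al. in 2014, 2019, 2025). The discrete dictionaries were introduced to save memory. In this paper, we determine how much can be saved when the encoder uses an i.i.d. dictionary and the decoder keeps an arbitrary compressed description of it. For every fixed distribution of finite variance and every memory size, we find the supremum of the rates with vanishing section error rate, and we prove a strong converse. Capacity is achieved exactly when the memory per element is at least the entropy of the distribution. If the distribution may depend on the number $L$ of sections, the least memory is of order $(\log L)/L$ bits per element at each fixed positive rate below capacity. We find its leading constant as the rate approaches capacity, and attain it with sparse ternary dictionaries.

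## 1. Introduction

Sparse superposition codes (SS codes) form a codeword by adding one column from each of $L$ sections of a random matrix, called the dictionary. Joseph and Barron [1] proved that a Gaussian dictionary of polynomial size, with maximum likelihood decoding, is reliable at all rates below the capacity $C$ of the additive white Gaussian noise (AWGN) channel.

A Gaussian dictionary does not fit in finite memory. Takeishi et al. [2], [3] therefore replaced it by a Bernoulli dictionary, which takes one bit per element. Takeishi and Takeuchi [4] extended the analysis to the binomial distribution with $d$ trials, obtaining a better error bound at the price of $\log(d+1)$ bits per element. They also raised the question of how finely a Gaussian dictionary must be quantized. These works bound the memory only from above.

In this paper, we prove lower bounds on the decoder memory and construct schemes that meet them. The encoder uses the exact i.i.d. dictionary, and the decoder may store any function of it. For a fixed distribution, Theorem 1 gives the whole tradeoff between rate and memory in terms of the distortion-rate function. In particular, the $\log(d+1)$ bits of [4] can be reduced to the binomial entropy, which is $\frac12\log(\pi ed/2)+o(1)$ for large $d$. No storage method achieves capacity with less. With a Gaussian dictionary, no bounded number of bits per element achieves capacity.

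Theorem 2 also optimizes over the distribution, which may now depend on $L$. At each fixed rate $0<R<C$, the least memory is $\theta(R)(\log L)/L$ bits per element, where $0<\theta(R)<\infty$. At signal-to-noise ratio $v$ and a gap of $\Delta\to0$ nats,
$$\theta(C-\Delta)\sim\frac{v^2}{(1+v)^2\sqrt{48\Delta}}.$$

The converse does not follow from rate-distortion theory alone, because the decoder need not reconstruct the dictionary. It could store parities or sums of columns instead. We show that such information does not help. After a vanishing fraction of each row is revealed, the unknown part of a codeword symbol is nearly Gaussian, whatever was stored.

The closest earlier results on storage concern identification from a compressed database [5], [6]. There, exponentially many independent vectors are stored, whereas the codewords here are dependent sums of polynomially many columns. The expression we obtain in the Gaussian case is the familiar one for a rate-limited observation of a Gaussian channel [7]. Wang, Wainwright and Ramchandran [8] gave necessary conditions for sparse recovery with sparsified matrices known to the decoder. They identified the transition at a constant number of nonzero terms per measurement, which is the regime of our ternary dictionary. Our proofs borrow the revealing of coordinates from [9], [10], the two-copy argument for random projections from [11], [12], threshold tests over subsets from [13], and rejection sampling from [14].

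In the following sections, we review SS codes, state and prove the results, and give some numerical values.

Here "log" has base 2 and "ln" is the natural logarithm. Rates, entropies and memory are in nats unless bits are specified. We write $h$ for differential entropy, KL for relative entropy, $\mathrm i$ for the imaginary unit, and $o_P(1)$ for a term tending to zero in probability. The variable $G\sim N(0,1)$ is independent of all others.

## 2. Review of SS codes

### 2.1 Problem Setting

A codeword $c\in\mathbb R^n$ is received as $Y=c+\epsilon$, where the coordinates of $\epsilon$ are independent $N(0,1)$. With this scaling, the average input power equals the signal-to-noise ratio $v$, and $C=\frac12\ln(1+v)$.

### 2.2 Encoding

Fix a section size rate $a>0$ and a rate $R>0$, and put
$$M=\lceil L^a\rceil,\qquad N=LM,\qquad K=L\ln M,\qquad n=\lceil K/R\rceil .$$
Note that $L=o(n)$. Let $\mathcal B$ be the set of vectors in $\{0,1\}^N$ with exactly one 1 in each of the $L$ sections of size $M$. The message $\beta$ is uniform on $\mathcal B$, and $c=X\beta$.

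We call a distribution *standardized* if it has mean 0 and variance 1. The $n\times N$ dictionary has elements $X_{ij}=\sqrt{v/L}\,Z_{ij}$, where the $Z_{ij}$ are i.i.d. with a standardized distribution $\mu$. The variables $X$, $\beta$ and $\epsilon$ are independent.

### 2.3 Performance of Maximum Likelihood Decoding

Let $\mathcal E_{\alpha_0}$ be the event that the estimate of $\beta$ is wrong in at least $\alpha_0L$ sections. Its probability $\bar{\mathbb P}[\mathcal E_{\alpha_0}]$ is averaged over $X$, $\beta$ and $\epsilon$.

For Gaussian $\mu$, $R<C$ and sufficiently large $a$, maximum likelihood decoding makes this probability exponentially small in $n$ [1]. For binomial $\mu$, the exponent proved in [4] is smaller by $O(1/\sqrt{dL})$. In both results the decoder knows $X$ exactly.

## 3. SS codes with compressed dictionary

### 3.1 Method to store dictionary

A *$b$-scheme* is a pair of measurable maps $(f,g)$. The memory holds $W=f(X)$, which takes at most $e^{bnN}$ values, and the estimate is $g(W,Y)\in\mathcal B$. Thus $b$ is the memory per element. The maps are chosen before $X$ is drawn, and their complexity is unrestricted.

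We say that $R$ is *achievable* if, for every fixed $\alpha_0\in(0,1)$, there are schemes with $\bar{\mathbb P}[\mathcal E_{\alpha_0}]\to0$ as $L\to\infty$.

### 3.2 Performance with limited memory

For $Z\sim\mu$, define
$$D_\mu(b)=\inf\{\mathbb E(Z-\hat Z)^2: I(Z;\hat Z)\le b\},\qquad c_\mu(b)=\frac12\ln\frac{1+v}{1+vD_\mu(b)} .$$
Let $C_\mu$ be the least concave majorant of $c_\mu$ on $[0,\infty)$. It is nondecreasing, and continuous for $b>0$. Its value at $b$ is the supremum of the two-point averages of $c_\mu$ with mean argument $b$.

**Theorem 1.** *Fix $v,a,b,R>0$, $\alpha_0\in(0,1)$ and a standardized distribution $\mu$.*

*(i) If $R<C_\mu(b)$, there are $E>0$ and $b$-schemes with $\bar{\mathbb P}[\mathcal E_{\alpha_0}]\le e^{-nE}$ for all large $L$.*

*(ii) If $(1-\alpha_0)R>C_\mu(b)$, then $\bar{\mathbb P}[\mathcal E_{\alpha_0}]\to1$ for every sequence of $b$-schemes.*

Hence $C_\mu(b)$ is the supremum of achievable rates. Let $H(\mu)=I(Z;Z)$ be the Shannon entropy, which is infinite unless $\mu$ is discrete.

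**Corollary 1.** *Let $b>0$.*

*(a) $C_\mu(b)=C$ if and only if $b\ge H(\mu)$.*

*(b) $C_\mu(b)\ge\frac12\ln\frac{1+v}{1+ve^{-2b}}$, with equality for Gaussian $\mu$.*

*(c) If $H(\mu)<\infty$, then $C_\mu(b)/C\to\min\{1,b/H(\mu)\}$ as $v\to\infty$.*

*Proof.* If $b\ge H(\mu)$, then $D_\mu(b)=0$. If $b<b'<H(\mu)$, then $D_\mu(b')>0$ by lower semicontinuity of mutual information. The concave function
$$x\mapsto C-(1-x/b')_+\,\tfrac12\ln(1+vD_\mu(b'))$$
majorizes $c_\mu$. This gives (a) and the upper bound in (c). The lower bound in (c) follows from concavity. For (b), recall that $D_\mu(b)\le e^{-2b}$, with equality for the Gaussian, and that $\ln(1+ve^{-2b})$ is convex in $b$. ∎

By (c), at high signal-to-noise ratio nothing is better, to first order, than storing some rows exactly and discarding the others.

Next, we let the distribution depend on $L$. Let $\theta(R)$ be the infimum of those $\theta>0$ for which $R$ is achievable with $b=\theta(\ln L)/L$ and some sequence $\mu_L$ of standardized distributions.

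**Theorem 2.** *Fix $v,a>0$, and put $\rho=v/(1+v)$. Then $0<\theta(R)<\infty$ for every $0<R<C$, and*
$$\lim_{\Delta\downarrow0}\sqrt\Delta\;\theta(C-\Delta)=\frac{\rho^2}{\sqrt{48}} .$$
*The upper bounds are attained, for suitable integers $\lambda$, by the ternary dictionaries*
$$\mathbb P\big[X_{ij}=\sqrt{v/\lambda}\big]=\mathbb P\big[X_{ij}=-\sqrt{v/\lambda}\big]=\frac{\lambda}{2L},\qquad \mathbb P[X_{ij}=0]=1-\frac\lambda L. \tag{1}$$

Both achievability statements rest on the following lemma, proved in Sect. 3.3.

**Lemma 1.** *Suppose the decoder is given a finite-valued array $\hat X$ such that the pairs $(X_{ij},\hat X_{ij})$ are independent of one another and of $(\beta,\epsilon)$. The rows form classes $\nu=1,2$ with limiting proportions $\omega_\nu$, and the law of a pair depends only on $L$ and its class.*

*For a set $J$ of $l$ sections, let $A_i$ be the sum of $\hat X_{ij}$ over the transmitted columns in $J$. Let $F_i$ be $Y_i$ minus the sum of $\hat X_{ij}$ over the other transmitted columns. Assume that, whenever $l/L\to\alpha\in(0,1]$, the pair $(A_i,F_i)$ of class $\nu$ converges in law to a pair with mutual information at least $\alpha I_\nu$.*

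*If $R<\omega_1I_1+\omega_2I_2$ and $\alpha_0\in(0,1)$, then there are $E>0$ and decoders with $\bar{\mathbb P}[\mathcal E_{\alpha_0}]\le e^{-nE}$ for all large $L$.*

The next two lemmas are the core of the converse, and are proved in Sects. 3.4 and 3.5. They apply along any sequence with $L,M\to\infty$ that satisfies Lindeberg's condition
$$L\,\mathbb E(X_{11}^2-\tau^2)_+\to0\quad\text{for every }\tau>0. \tag{2}$$
This condition holds for every fixed $\mu$.

**Lemma 2.** *Assume (2). Let $\xi\in\mathbb R^N$ be a row of $X$, and let $U$ be any random variable such that $(\xi,U)$ is independent of $\beta$. There is a nonrandom set $T$ of at most $N/\sqrt M$ indices with the following properties. Put*
$$\Omega=(U,\xi_T),\qquad m=\mathbb E[\xi\mid\Omega],\qquad \Sigma=M^{-1}\mathbb E[\|\xi-m\|^2\mid\Omega].$$
*Let $p$ be the conditional density of $\langle\xi,\beta\rangle+G$ given $(\Omega,\beta)$, and let $q$ be the density of $N(\langle m,\beta\rangle,1+\Sigma)$. Then, uniformly in the choice of $U$,*
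$$M^{-1}\|\xi-m\|^2=\Sigma+o_P(1),\qquad \mathbb E\|p-q\|_1\to0 .$$

Given a scheme, we apply Lemma 2 to row $i$ with $U_i=(W,\text{ rows }1,\dots,i-1\text{ of }X)$. We denote the resulting objects by $T_i,\Omega_i,m_i,\Sigma_i,p_i,q_i$.

**Lemma 3.** *Assume (2) and $K/n\to R\in(0,\infty)$. For all schemes, of any memory size, and all fixed $\alpha_0\in(0,1)$ and $\delta>0$,*
$$\mathbb P\Big[\mathcal E_{\alpha_0}^c,\ \ C-\frac1{2n}\sum_{i}\ln(1+\Sigma_i)\le(1-\alpha_0)R-\delta\Big]\to0 .$$

We also need three inequalities.

**Lemma 4.** *Let $p,q$ be densities bounded by 1, and let $q$ have variance $s$. For $r\ge1$, put $h_r(p)=\int p\min\{-\ln p,r\}$. Then, for every $x>0$,*
$$\|p-q\|_1\le2\sqrt{2x}\,\|p-q\|_2+2s/x^2, \tag{3}$$
$$h(p)\ge h_r(p)\ge h(q)-r\|p-q\|_1-4(1+s)e^{-r/3}. \tag{4}$$

*Proof.* We may assume that $q$ has mean zero. For (3), split $\|p-q\|_1=2\int(q-p)_+$ at $|y|=x$, and use the Cauchy–Schwarz and Chebyshev inequalities.

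For (4), the function $u\min\{-\ln u,r\}$ is $r$-Lipschitz on $[0,1]$. Moreover, $\ln u\le3u^{1/3}$ and Hölder's inequality with weight $1+y^2$ give
$$h(q)-h_r(q)\le3e^{-r/3}\int q^{2/3}\le3e^{-r/3}(1+s)^{2/3}(\pi/2)^{1/3}.\qquad∎$$

Let $d_2$ be the quadratic Wasserstein distance, and let $\hat\mu_z$ be the empirical distribution of the coordinates of $z$.

**Lemma 5.** *For $u\in\mathbb R^k$ and $s,\delta\ge0$, let $B=\{z:\|z-u\|\le s\sqrt k,\ d_2(\hat\mu_z,\mu)\le\delta\}$. If $\mu^k(B)>0$, then*
$$D_\mu\big(-k^{-1}\ln\mu^k(B)\big)\le(s+\delta)^2 .$$

*Proof.* Draw $z$ from $Q=\mu^k(\cdot\mid B)$, and draw $j$ uniformly from $\{1,\dots,k\}$. Writing $Q_l$ for the marginals of $Q$, we have
$$-\ln\mu^k(B)=\mathrm{KL}(Q\|\mu^k)\ge\sum_l\mathrm{KL}(Q_l\|\mu)\ge kI(z_j;j).$$
The law of $z_j$ is $\mathbb E\hat\mu_z$, which is within $\delta$ of $\mu$ by convexity of $d_2^2$. Couple $Z\sim\mu$ optimally with $z_j$, conditionally independently of $j$. Then $I(Z;u_j)\le I(z_j;j)$ and $\mathbb E(Z-u_j)^2\le(s+\delta)^2$. ∎

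**Lemma 6.** *Let $\mathbb EV=0$, $\mathbb EV^2\le1$ and $\mathbb EV^4\le\kappa$, where $\kappa\ge4e$. For any $\Omega$, put $m=\mathbb E[V\mid\Omega]$ and $s=\mathbb Em^2$. Then*
$$I(V;\Omega)\ge\frac{s^2}{\kappa}\ln\frac{\kappa}{4e}.$$

*Proof.* Put $\Lambda=\ln(\kappa/4)$ and $F=\Lambda\min\{2sVm/\kappa,1\}$. We have $\mathbb EVm=s$, $\mathbb EV^2m^2\le\kappa$ and $\min\{x,1\}\ge x-x^2/4$. Hence $\mathbb EF\ge\Lambda s^2/\kappa$.

Let $\mathbb E'$ denote expectation when $V$ and $\Omega$ are independent. Then $\mathbb E'F\le0$ and $\mathbb E'F^2\le4\Lambda^2s^2/\kappa^2$. Since $e^x\le1+x+x^2e^\Lambda/\Lambda^2$ for $x\le\Lambda$, we get $\mathbb E'e^F\le1+s^2/\kappa$. The Donsker–Varadhan inequality $I(V;\Omega)\ge\mathbb EF-\ln\mathbb E'e^F$ completes the proof. ∎

### 3.3 Proof of Lemma 1

Let $3\delta=\alpha_0(\omega_1I_1+\omega_2I_2-R)$. Identify a message with its set $S$ of columns, and let $S^*$ be the transmitted one. For a set $J$ of sections, define
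$$\imath_J(S)=\sum_i\ln\frac{p(Y_i\mid\hat X_{i,S})}{p(Y_i\mid\hat X_{i,S\setminus J})}.$$
Here $S\setminus J$ consists of the columns of $S$ outside $J$, and the conditional densities are computed as if $S$ had been sent. The decoder outputs any $S$ such that $\imath_J(S)>|J|\ln M+n\delta$ for all $J$ with $|J|\ge\alpha_0L$.

If $S$ differs from $S^*$ exactly on $J$, its columns in $J$ are independent of $(Y,\hat X_{S\setminus J})$, so $\mathbb Ee^{\imath_J(S)}=1$. By Markov's inequality and the union bound, the probability that some $S$ with at least $\alpha_0L$ mistakes passes the test is at most $2^Le^{-n\delta}$.

For $S^*$, we use the Rényi divergence $\mathrm{Ren}_{1-s}$ of order $1-s\in(0,1)$. It satisfies data processing, increases to KL as $s\downarrow0$, and is jointly lower semicontinuous under weak convergence [15]. We have
$$\mathbb Ee^{-s\imath_J(S^*)}=\exp\Big\{-s\sum_i\mathrm{Ren}_{1-s}(P_i\|Q_i)\Big\}.$$
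Here $P_i$ is the law of $(\hat X_{i,S^*},Y_i)$, and $Q_i$ is obtained from it by resampling the elements of $\hat X$ in $J$. By data processing, the $i$th divergence is at least that between the law of $(A_i,F_i)$ and the product of its marginals.

We claim that, for some $s>0$ and all large $L$,
$$\frac1n\sum_i\mathrm{Ren}_{1-s}(P_i\|Q_i)\ge\frac{|J|}{L}R+2\delta\quad\text{whenever }|J|\ge\alpha_0L .$$
Otherwise, the inequality fails along a sequence with $s\to0$, $L\to\infty$ and $|J|/L\to\alpha\ge\alpha_0$. Monotonicity in the order and lower semicontinuity then give $\alpha(\omega_1I_1+\omega_2I_2)\le\alpha R+2\delta$. This contradicts the choice of $\delta$.

Since $L\ln M\le nR$, Chernoff's bound shows that $S^*$ fails each test with probability at most $e^{-sn\delta}$. The total error probability is at most $2^L(e^{-n\delta}+e^{-sn\delta})$, and $L=o(n)$. ∎

### 3.4 Proof of Lemma 2

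It suffices to treat an arbitrary sequence of variables $U$, since this implies uniformity.

First, we choose $T$. Let $\Gamma$ be the conditional covariance matrix of $\xi$ given $(U,\xi_T)$. By linear regression on $\xi_j$, adding $j$ to $T$ lowers $\mathbb E\operatorname{tr}\Gamma$ by at least $\mathbb E\sum_k\Gamma_{jk}^2/\Gamma_{jj}$, where $0/0=0$.

Start from the empty set, and add indices as long as one of them lowers $\mathbb E\operatorname{tr}\Gamma$ by more than $vM^{3/2}/N$. Initially $\mathbb E\operatorname{tr}\Gamma\le vM$, so at most $N/\sqrt M$ indices are added. At the end,
$$\mathbb E\sum_{j,k}\Gamma_{jk}^2/\Gamma_{jj}\le vM^{3/2}.$$
Using $\Gamma_{jk}^2\le\Gamma_{jj}\Gamma_{kk}$, we bound the Frobenius norm by
$$\|\Gamma\|_F^2\le\sum_{j,k}\Gamma_{jk}^2/\Gamma_{jj}+(\operatorname{tr}\Gamma)\sum_j\Gamma_{jj}1\{\Gamma_{jj}>1\}.$$
By Jensen's inequality and (2), the last sum has expectation at most $2N\,\mathbb E(\xi_1^2-\frac12)_+=o(M)$. Hence
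$$\|\Gamma\|_F/M=o_P(1). \tag{5}$$

Second, we evaluate some norms. The variance of $M^{-1}\sum_j\min\{\xi_j^2,1\}$ is at most $v/M$. Together with (2), this gives
$$\mathbb E\big|M^{-1}\|\xi\|^2-v\big|\to0. \tag{6}$$
We have the identity
$$\|\xi-m\|^2-M\Sigma=\|\xi\|^2-\mathbb E[\|\xi\|^2\mid\Omega]-2\langle\xi-m,m\rangle .$$
The inner product has conditional second moment at most $\|\Gamma\|_F\|m\|^2$, and $\mathbb E\|m\|^2\le vM$. Thus (5) and (6) prove the first assertion.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $\Omega$. The conditional second moment of $\langle\xi-m,\xi'-m\rangle$ is $\|\Gamma\|_F^2$. Therefore $M^{-1}\|\xi-\xi'\|^2=2\Sigma+o_P(1)$ as well.

Third, let $x$ be $\xi-m$ or $\xi-\xi'$, and let $\bar x_\ell$ be its average over section $\ell$. Given $x$, the variable $\langle x,\beta\rangle$ is a sum of $L$ independent terms. Its mean is $\sum_\ell\bar x_\ell$ and its variance is $M^{-1}\|x\|^2-\sum_\ell\bar x_\ell^2$. Since conditional centering does not increase second moments,
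$$\mathbb E\Big(\sum_\ell\bar x_\ell\Big)^2\le\frac{2v}M,\qquad \mathbb E\sum_\ell\bar x_\ell^2\le\frac{2v}M .$$
Jensen's inequality also gives
$$M^{-1}\mathbb E\sum_j(x_j^2-4\tau^2)_+\le4L\,\mathbb E(\xi_1^2-\tau^2)_+\to0 .$$
So the hypotheses of Lindeberg's central limit theorem hold in probability. For each $t$,
$$\mathbb E[e^{\mathrm it\langle x,\beta\rangle}\mid x]=e^{-t^2\|x\|^2/(2M)}+o_P(1).$$

Put $\phi=\mathbb E[e^{\mathrm it\langle\xi-m,\beta\rangle}\mid\Omega,\beta]$ and $\gamma=e^{-t^2\Sigma/2}$. The two choices of $x$ yield
$$\mathbb E\gamma\phi=\mathbb E\gamma^2+o(1),\qquad \mathbb E|\phi|^2=\mathbb Ee^{\mathrm it\langle\xi-\xi',\beta\rangle}=\mathbb E\gamma^2+o(1).$$
Hence $\mathbb E|\phi-\gamma|^2\to0$. By Plancherel's theorem and dominated convergence,
$$\mathbb E\|p-q\|_2^2=\frac1{2\pi}\int e^{-t^2}\,\mathbb E|\phi-\gamma|^2\,dt\to0 .$$
Now (3) and $\mathbb E\Sigma\le v$ give the second assertion. ∎

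### 3.5 Proof of Lemma 3

Let $\mathcal F_i$ be generated by $(\Omega_i,\beta,Y_1,\dots,Y_{i-1})$. These σ-fields increase. Since the noise is independent across rows, $p_i$ is the conditional density of $Y_i$ given $\mathcal F_i$.

The variable $\min\{-\ln p_i(Y_i),r\}$ lies in $[0,r]$ and has conditional mean $h_r(p_i)$. We apply the weak law for bounded martingale differences, (4) and Lemma 2. Letting $L\to\infty$ and then $r\to\infty$, we obtain
$$-\frac1n\sum_i\ln p_i(Y_i)\ge\frac1{2n}\sum_i\ln\big(2\pi e(1+\Sigma_i)\big)-o_P(1).$$

Let $q^*$ be the density of $N(0,1+v)$. The $Y_i$ are i.i.d. with variance $1+v$, and they converge in law to $q^*$ by (2). So $Y_1^2$ is uniformly integrable, and $n^{-1}\|Y\|^2=1+v+o_P(1)$. Therefore
$$\Lambda:=\frac1n\sum_i\ln\frac{p_i(Y_i)}{q^*(Y_i)}\le C-\frac1{2n}\sum_i\ln(1+\Sigma_i)+o_P(1). \tag{7}$$

For any nonnegative function $F$, integrating out $Y_n,\dots,Y_1$ in turn gives
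$$\mathbb E\frac{F(W,\beta,Y)}{\prod_ip_i(Y_i)}=\mathbb E\int F(W,\beta,y)\,dy .$$
Take $F$ to be $\prod_iq^*(y_i)$ times the indicator that $g(W,y)$ has fewer than $\alpha_0L$ mistakes. For given $(W,y)$, at most $2^LM^{\alpha_0L}$ messages have this property. Since $\beta$ is uniform and independent of $W$,
$$\mathbb E\big[1\{\mathcal E_{\alpha_0}^c\}\,e^{-n\Lambda}\big]\le2^Le^{-(1-\alpha_0)K}.$$
Thus $\mathbb P[\mathcal E_{\alpha_0}^c,\ \Lambda\le(1-\alpha_0)R-\delta/2]\to0$. With (7), this proves the lemma. ∎

### 3.6 Proof of Theorem 1

**Part (i).** By continuity of $C_\mu$, we can choose weights $\omega_1+\omega_2=1$ and finite-valued variables $\hat Z_1,\hat Z_2$ such that
$$\sum_\nu\omega_\nu I(Z;\hat Z_\nu)<b,\qquad R<\sum_\nu\omega_\nu I_\nu,\qquad I_\nu=\frac12\ln\frac{1+v}{1+vD_\nu},$$
where $D_\nu=\mathbb E(Z-\hat Z_\nu)^2$. Replacing $\hat Z_\nu$ by $\mathbb E[Z\mid\hat Z_\nu]$, we may assume that $\hat Z_\nu$ and $Z-\hat Z_\nu$ are centered and uncorrelated.

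Generate $\hat X$ elementwise with these two test channels, scaled by $\sqrt{v/L}$, on proportions $\omega_1$ and $\omega_2$ of the rows. By the central limit theorem, $(A_i,F_i-A_i)$ tends to a pair of independent Gaussians with variances $\alpha v(1-D_\nu)$ and $1+vD_\nu$. The limit of $(A_i,F_i)$ has mutual information at least $\alpha I_\nu$, by concavity of the logarithm. Hence Lemma 1 applies.

It remains to store $\hat X$. Let $\Lambda(x,u)=\ln(\mathbb P[\hat X=u\mid X=x]/\mathbb P[\hat X=u])$. Then $\Lambda(X,\hat X)$ is a sum of $nN$ independent terms, each bounded above. Its mean is at most $(b-2\delta)nN$ for some $\delta>0$ and all large $L$. Put $\gamma=(b-\delta)nN$. Chernoff's bound gives $\mathbb P[\Lambda>\gamma]\le e^{-cnN}$ for some $c>0$.

Draw $Q=\lfloor e^{bnN}\rfloor$ independent copies $u_1,\dots,u_Q$ of $\hat X$, independently of $X$. Accept $u_k$ with probability $e^{\Lambda(X,u_k)-\gamma}1\{\Lambda(X,u_k)\le\gamma\}$. Store the first accepted index, or 1 if there is none.

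Given $X$, each trial succeeds with probability $e^{-\gamma}\mathbb P[\Lambda\le\gamma\mid X]$. An accepted array has the law of $\hat X$ given $X$ and $\Lambda\le\gamma$. So the joint law of $X$ and the stored array is within total variation distance
$$3e^{-cnN}+\exp(-Qe^{-\gamma}/2)$$
of the law of $(X,\hat X)$. Some realization of the auxiliary randomness is at least as good as the average. Fixing it gives the required $b$-scheme.

**Part (ii).** Fix $\delta>0$. Let $z_i$ be row $i$ of $(Z_{ij})$ restricted to the complement of $T_i$. Its length is $k_i\ge(1-M^{-1/2})N$. Let $B_i$ be the set of Lemma 5 whose center is the same restriction of $\sqrt{L/v}\,m_i$, with $s=\sqrt{\Sigma_i/v}+\delta$.

By Lemma 2 and the convergence of empirical distributions in $d_2$, we have $\mathbb P[z_i\in B_i]\to1$ uniformly in $i$. Define
$$r_i=-N^{-1}\ln\mu^{k_i}(B_i)\ \text{ if } z_i\in B_i,\qquad r_i=0\ \text{ otherwise}.$$

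Let $r_i(w)$ be the same quantity with a fixed value $w$ substituted for $W$. The set $B_i$ then depends only on the earlier rows and on the elements in $T_i$, and $z_i$ is independent of these. So the conditional mean of $e^{Nr_i(w)}$ is at most 2, and $\mathbb E\exp\{N\sum_ir_i(w)\}\le2^n$. A union bound over $w$ gives
$$\mathbb P\Big[\sum_ir_i>n(b+\delta)\Big]\le e^{bnN}\,2^n\,e^{-(b+\delta)nN}\to0. \tag{8}$$

If $z_i\in B_i$, Lemma 5 gives $\sqrt{D_\mu(Nr_i/k_i)}\le\sqrt{\Sigma_i/v}+2\delta$. The function $\frac12\ln(1+vx^2)$ has Lipschitz constant $\sqrt v/2$, so
$$C-\tfrac12\ln(1+\Sigma_i)\le C_\mu(Nr_i/k_i)+\sqrt v\,\delta .$$
The other rows form a fraction $o_P(1)$, and on them the left side is at most $C$. By concavity and (8),
$$C-\frac1{2n}\sum_i\ln(1+\Sigma_i)\le C_\mu(b+2\delta)+\sqrt v\,\delta+o_P(1).$$
For small $\delta$, the right side is below $(1-\alpha_0)R-\delta$ with probability tending to 1. Lemma 3 now gives $\bar{\mathbb P}[\mathcal E_{\alpha_0}]\to1$. ∎

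### 3.7 Proof of Theorem 2

**Upper bounds.** Use the dictionary (1), and fix $\delta>0$. Except with probability $e^{-cnM}$ for some $c>0$, it has at most $k=(1+\delta)\lambda nM$ nonzero elements. The number of such arrays is at most
$$(2enN/k)^k=\exp\{(1+\delta)\lambda nM(\ln L+O(1))\}.$$
Hence, for any $\theta>\lambda$, memory $\theta(\ln L)/L$ suffices to store $X$ exactly outside an event of exponentially small probability.

We apply Lemma 1 with $\hat X=X$. The pair $(A_i,F_i)$ tends to $(\Pi_\alpha,\Pi_\alpha+G)$, where $\Pi$ is a compound Poisson process with rate $\lambda$ and equiprobable jumps $\pm\sqrt{v/\lambda}$. The mutual information is $I(\alpha)=h(\Pi_\alpha+G)-h(G)$. Its increments
$$I(\alpha+\eta)-I(\alpha)=I(\Pi_{\alpha+\eta}-\Pi_\alpha;\ \Pi_{\alpha+\eta}+G)$$
are nonnegative and nonincreasing in $\alpha$, by data processing. Thus $I(\cdot)$ is concave and $I(\alpha)\ge\alpha I(1)$. Consequently $\theta(R)\le\lambda$ whenever $R<I(1)$.

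We use the following case of the entropic Edgeworth expansion [16, Theorem 1.1 and Corollary 1.2]. Let $V$ be standardized, with finite differential entropy, $\mathbb EV^3=0$ and $\mathbb EV^6<\infty$. Then the normalized sum of $\lambda$ independent copies of $V$ has relative entropy
$$\frac{(\mathbb EV^4-3)^2}{48\lambda^2}+o(\lambda^{-2})$$
with respect to $N(0,1)$.

For integer $\lambda$, the variable $(\Pi_1+G)/\sqrt{1+v}$ is such a sum, with $V$ its law at $\lambda=1$ and $\mathbb EV^4-3=\rho^2$. Therefore $C-I(1)\sim\rho^4/(48\lambda^2)$. This proves both upper bounds.

**Fano's inequality.** For the lower bounds, write $P_e=\bar{\mathbb P}[\mathcal E_{\alpha_0}]$. Counting messages as in Sect. 3.5, and using that conditioning reduces entropy, we have
$$(1-P_e)(1-\alpha_0)K-(L+1)\ln2\le I(\beta;Y\mid W)\le\sum_i\big[h(Y_i)-h(Y_i\mid U_i,\beta)\big]. \tag{9}$$

**Positivity.** Suppose $\theta(R)=0$. A diagonal choice gives a sequence with $L\to\infty$, $b=o((\ln L)/L)$ and $\bar{\mathbb P}[\mathcal E_{1/2}]\to0$. We show that the right side of (9) is $o(n)$, which is a contradiction. Condition (2) is not assumed here.

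Let $i$ be a uniformly random row, $\xi$ that row, and $U=(i,U_i)$. By the chain rule, $I(\xi;U)\le bN$. A conditionally independent copy $\xi'$ given $U$ therefore satisfies $I(\xi;\xi')=o(M\ln L)$.

Fix $t$, and put $\eta_j=e^{\mathrm it\xi_j}-1$ and $\eta'_j=e^{-\mathrm it\xi'_j}-1$. Then
$$|\eta_j|\le2,\qquad |\mathbb E\eta_j|\le\frac{t^2v}{2L},\qquad \mathbb E|\eta_j|^2\le\frac{t^2v}L .$$
Averaging over $\beta$ gives
$$\mathbb E[e^{\mathrm it\langle\xi-\xi',\beta\rangle}\mid\xi,\xi']=\prod_\ell(1+u_\ell),\qquad u_\ell=\frac1M\sum_{j\in\text{section }\ell}(\eta_j+\eta_j'+\eta_j\eta_j').$$
Each of $\xi$ and $\xi'$ has i.i.d. coordinates. Using $2|\eta_j\eta_j'|\le|\eta_j|^2+|\eta_j'|^2$, we get $\mathbb E\sum_\ell|u_\ell|^2=O(1/M+1/L)$. Since $|1+u_\ell|\le1$, the product equals $\exp(\sum_\ell u_\ell)+o_P(1)$. By Chebyshev's inequality, $M^{-1}\sum_j\eta_j=L\,\mathbb E\eta_1+o_P(1)$, and likewise for $\eta'$.

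It remains to control the cross term. If $\xi$ and $\xi'$ were independent, $\sum_j\eta_j\eta_j'$ would be a sum of bounded independent terms with mean and variance $O(M/L)$. By Bennett's inequality, the event $|\sum_j\eta_j\eta_j'|>\delta M$ would then have probability at most $e^{-cM\ln L}$, for some $c>0$ and all large $L$. By data processing, its actual probability is at most
$$\frac{I(\xi;\xi')+\ln2}{cM\ln L}\to0 .$$

Thus $\phi=\mathbb E[e^{\mathrm it\langle\xi,\beta\rangle}\mid U,\beta]$ satisfies
$$\mathbb E|\phi|^2=e^{2L\operatorname{Re}\mathbb E\eta_1}+o(1)=|\mathbb E\phi|^2+o(1).$$
Let $p$ be the density of $Y_i$ given $(U,\beta)$, and let $q$ be its unconditional density. Plancherel's theorem and (3) give $\mathbb E\|p-q\|_1\to0$. By (4), $h(q)-\mathbb Eh(p)\to0$, as required.

**Lower bound near capacity.** Take any sequence $\Delta\to0$, and numbers $\theta\le\theta(C-\Delta)+1$ for which $C-\Delta$ is achievable. For each $\Delta$, set $\alpha_0=\Delta^2$. Choose $L$ so large that $P_e$, $1/\ln L$ and $|K/n-(C-\Delta)|$ are all at most $\Delta^2$. All limits below are along this sequence.

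Since $h(Y_i\mid U_i,\beta)\ge h(G)$, inequality (9) gives
$$\mathrm{KL}\big(P_{Y_1}\,\|\,N(0,1+v)\big)=C+h(G)-h(Y_1)\le(1+o(1))\Delta. \tag{10}$$

First, we show that (10) limits the fourth moment. Let $V=X_{11}$, fix $0<t\le\min\{1,v^{-1/2}\}$, and put
$$u=t^2(1+v),\qquad \psi=L\,\mathbb E[e^{\mathrm itV}-1-\mathrm itV+t^2V^2/2].$$
Then $|\psi|\le t^2v\le1$ and $e^{u/2}\,\mathbb Ee^{\mathrm itY_1}=e^\psi+O(1/L)$. Pinsker's inequality and (10) give $\psi=O(\sqrt\Delta)$. Hence the function
$$\chi(y)=e^{u/2}\cos ty-1+(t^2y^2-u)/2$$
satisfies $\mathbb E\chi(Y_1)=\operatorname{Re}\psi+O(\Delta)$.

Under $N(0,1+v)$, the function $\chi$ has mean zero, variance $s_t=\cosh u-1-u^2/2$, and a finite moment generating function near zero. The Donsker–Varadhan inequality for $\sqrt{2\Delta/s_t}\,\chi$, together with (10), yields
$$\operatorname{Re}\psi=L\,\mathbb E[\cos tV-1+t^2V^2/2]\le(1+o(1))\sqrt{2\Delta s_t}.$$

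The integrand is nonnegative. For each $\tau>0$, it is at least a positive constant times $V^2$ on $|V|\ge\tau$. Therefore (2) holds. On $|V|\le1$, the integrand is at least $(1-t^2/30)t^4V^4/24$. Since $s_t\sim u^4/24$ as $t\to0$, we conclude that
$$\limsup\ \Delta^{-1/2}L\,\mathbb E[V^4;\,|V|\le1]\le\sqrt{48}\,(1+v)^2. \tag{11}$$

Second, we show that the memory nearly determines the elements. Apply Lemma 3 with $R=C$ and with arbitrarily small fixed $\alpha_0$ and $\delta$. This gives $n^{-1}\sum_i\ln(1+\Sigma_i)=o_P(1)$. Also, $\Sigma_i$ is at most the conditional mean of $M^{-1}$ times the squared norm of row $i$. So $\max_i\mathbb E(\Sigma_i-2v)_+\to0$ by (6), and hence $n^{-1}\sum_i\mathbb E\Sigma_i\to0$.

Independence of the elements and the chain rule give
$$\sum_i\sum_{j\notin T_i}I(X_{ij};\Omega_i)\le I(X;W)\le bnN .$$
Choose $(i,j)$ uniformly among the positions with $j\notin T_i$. Now put $V=X_{ij}$ and $\Omega=(i,j,\Omega_i)$. Then
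$$I(V;\Omega)\le(1+o(1))b,\qquad \mathbb E(V-\mathbb E[V\mid\Omega])^2=o(1/L).$$

Finally, let $V^\circ$ be $V1\{|V|\le1\}$ minus its mean, which has absolute value at most $v/L$. By (2), $\mathbb E(V-V^\circ)^2=o(1/L)$. Fix $\delta>0$. By (11), Lemma 6 eventually applies to $\sqrt{L/v}\,V^\circ$, with $s\to1$ and
$$\kappa=(1+\delta)\sqrt{48\Delta}\;L/\rho^2 .$$
Since $\ln L\ge\Delta^{-2}$, we have $\ln\kappa\sim\ln L$. Therefore
$$\frac{\theta\ln L}{L}=b\ge(1-o(1))\frac{\rho^2\ln L}{(1+\delta)\sqrt{48\Delta}\,L}.$$
As $\delta$ is arbitrary, the theorem follows. ∎

## 4. Numerical Calculations

We evaluate the limits above for the signal-to-noise ratios used in [4]. The values concern $L\to\infty$ and are not finite-length guarantees.

Table 1 compares the fixed-length storage of the binomial dictionary with the exact requirement of Corollary 1(a).

**Table 1.** Memory for achieving capacity with the binomial dictionary (bits per element).

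| $d$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| $\log(d+1)$ | 1 | 3.46 | 6.66 | 9.97 |
| Necessary and sufficient | 1 | 2.71 | 4.37 | 6.03 |

Table 2 shows the best possible rate for a Gaussian dictionary, from Corollary 1(b). A Bernoulli dictionary attains the last column with one bit per element.

**Table 2.** Supremum of achievable rates with the Gaussian dictionary (bit/transmission).

| Bits per element | 1 | 2 | 3 | 4 | 6 | $C$ |
|---|---|---|---|---|---|---|
| $v=20$ | 0.904 | 1.611 | 2.000 | 2.142 | 2.193 | 2.196 |
| $v=100$ | 0.979 | 1.900 | 2.650 | 3.091 | 3.312 | 3.329 |

The constant $\rho^2/\sqrt{48}$ of Theorem 2 is 0.131 for $v=20$ and 0.141 for $v=100$.

## 5. Conclusion

We determined the tradeoff between rate and decoder memory for SS codes with any fixed i.i.d. dictionary distribution of finite variance. Over all i.i.d. dictionaries, the least memory is of order $(\log L)/L$ bits per element at each fixed positive rate below capacity. Sparse ternary dictionaries attain its leading constant near capacity.

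The lower bounds do not cover structured or pseudorandom dictionaries, and our schemes are not computationally efficient. The exact value of $\theta(R)$ away from capacity remains open.
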